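\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Unitary Jacobi Cubature from the Trapezoidal Rule]
{Unitary Jacobi Cubature from the Trapezoidal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 65D32; Secondary 15B52, 30J10, 42A16}
\keywords{cubature rules, unitary Jacobi ensembles, trapezoidal rule,
Blaschke products}


\begin{abstract}
We give a short and self-contained proof of the cubature rule of van Diejen
and Emsiz, which integrates symmetric rational functions with a prescribed
denominator and a numerator of bounded degree against the four unitary Jacobi
densities of Chebyshev type. After a change of variable the rule is a product
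of trapezoidal rules, and these are exact by the mean value property of
holomorphic functions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
The Gauss--Chebyshev quadrature is usually derived from orthogonal polynomials
\cite{sze}, but in the angular variable it is just the trapezoidal rule for a
periodic function. Its exactness can therefore be read off from a Fourier
series (cf.\ e.g.\ \cite{tre-wei}). In this note we show that the same
explanation accounts for the cubature rules of van Diejen and Emsiz
\cite[Theorem~2]{die-ems:jacobi}, whose nodes are no longer equidistant.

The rules concern the densities
\begin{subequations}
\begin{equation}\label{rho}
\rho_\epsilon(\boldsymbol{\xi}):=\prod_{1\leq j\leq n}w_\epsilon(\xi_j)
\prod_{1\leq j<k\leq n}(\cos\xi_j-\cos\xi_k)^2
\end{equation}
on $[0,\pi]^n$, where $\boldsymbol{\xi}=(\xi_1,\ldots,\xi_n)$ and
\begin{equation}\label{w}
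w_\epsilon(\xi):=2^{\epsilon_++\epsilon_-}(1+\epsilon_+\cos\xi)
(1-\epsilon_-\cos\xi)\qquad(\epsilon_\pm\in\{0,1\}).
\end{equation}
Up to normalization, these unitary Jacobi densities describe the eigenvalue
angles of Haar distributed orthogonal and compact symplectic matrices
\cite{for}. The integrands are symmetric polynomials of bounded degree in
$\cos\xi_1,\ldots,\cos\xi_n$, divided by
$\prod_{r,j}(1-2a_r\cos\xi_j+a_r^2)$. Here $|a_r|<1$, nonreal parameters come
in conjugate pairs, and the number of nodes must be large enough relative to
the number of parameters. The Gaussian members of this family appear in
\cite{die-ems:exact} and are instances of the cubature of Berens, Schmid and
Xu \cite{ber-sch-xu}.

The proof in \cite{die-ems:jacobi} has two layers. The case $n=1$ is imported
from \cite[Theorem~5]{die-ems:quadrature}. There it is obtained by gluing two
families of Bernstein--Szeg\H{o} polynomials into an eigenbasis of a Jacobi
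matrix, computing the norms with the Christoffel--Darboux formula, and passing
to the dual orthogonality relations. This quadrature is then lifted to $n$
variables by means of Schur polynomials and the formulas of Andr\'eief and
Cauchy--Binet.

We replace both layers. In Section~\ref{sec2} the left-hand side of the
transcendental equation for the nodes is taken as the new integration
variable. This makes the nodes equidistant and turns the weights into a
Jacobian, and one Fourier coefficient computation then proves the quadrature.
In Section~\ref{sec3} we apply it in each variable and discard the terms on
which $\rho_\epsilon$ vanishes, a device that we take from Xu
\cite[Section~3]{xu}. No orthogonal polynomials or determinants occur. Beyond
calculus, we use only the mean value property of holomorphic functions and the
fact that a continuous periodic function is determined by its Fourier
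coefficients. Three classical properties of the Poisson kernel are verified in
Appendix~\ref{app}.

The theorem itself is due to van Diejen and Emsiz, and the identity on the
circle through which we pass is known as well
\cite{cla,dan-sem,chu-dan}; its antecedents are discussed at the end of
Section~\ref{sec2}. What this note contributes is the direct route.

\section{Quadrature of rational functions by a change of variable}\label{sec2}
Fix $\epsilon_\pm,\tilde\epsilon_\pm\in\{0,1\}$ and two (possibly empty) lists
$a_1,\ldots,a_d$ and $\tilde a_1,\ldots,\tilde a_{\tilde d}$ in the open unit
disc. In each list the nonreal entries occur in conjugate pairs; zeros and
repetitions are allowed. Let $N\geq0$ be an integer such that
\begin{equation}\label{L}
L:=2N+\epsilon_++\epsilon_-+\tilde\epsilon_++\tilde\epsilon_-
\geq\max(1,d+\tilde d).
\end{equation}
We introduce the phase function
\begin{subequations}
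\begin{equation}\label{theta}
\theta(\xi):=(L-d-\tilde d)\,\xi+\sum_{1\leq r\leq d}\int_0^\xi u_{a_r}(s)\dd s
+\sum_{1\leq r\leq\tilde d}\int_0^\xi u_{\tilde a_r}(s)\dd s ,
\end{equation}
where
\begin{equation}\label{u}
u_a(\xi):=\frac{1-a^2}{1-2a\cos\xi+a^2}.
\end{equation}
\end{subequations}
It is smooth and odd, and it is real because $u_{\bar a}=\overline{u_a}$. The
properties of $u_a$ in Eq.~\eqref{kernel} give
\begin{subequations}
\begin{equation}\label{phase:a}
\theta'>0,\qquad\theta(\pi)=\pi L,\qquad\theta(\xi+2\pi)=\theta(\xi)+2\pi L ,
\end{equation}
and, with $z=e^{i\xi}$,
\begin{equation}\label{phase:b}
e^{i\theta(\xi)}=B(z):=z^{L-d-\tilde d}\prod_{1\leq r\leq d}\frac{z-a_r}{1-a_rz}
\prod_{1\leq r\leq\tilde d}\frac{z-\tilde a_r}{1-\tilde a_rz}.
\end{equation}
\end{subequations}
By Eq.~\eqref{phase:a} we may define nodes $0\leq\xi^{(0)}<\cdots<\xi^{(N)}\leq\pi$
and positive weights $\Delta_0,\ldots,\Delta_N$ through
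\begin{equation}\label{nodes}
\theta(\xi^{(l)})=\pi(2l+\epsilon_-+\tilde\epsilon_-),\qquad
\Delta_l:=\frac{1}{\theta'(\xi^{(l)})}\times
\begin{cases}
1&\text{if }0<\xi^{(l)}<\pi,\\
\frac12&\text{if }\xi^{(l)}\in\{0,\pi\}.
\end{cases}
\end{equation}

\begin{proposition}[Quadrature Rule {\cite[Theorem~5]{die-ems:quadrature}}]
\label{quadrature:prp}
Under the above assumptions, let
\begin{equation*}
F(\xi)=\frac{g(\cos\xi)\,w_\epsilon(\xi)}
{\prod_{1\leq r\leq d}(1-2a_r\cos\xi+a_r^2)},
\end{equation*}
where $g$ is a polynomial of degree at most
$2N+\tilde\epsilon_++\tilde\epsilon_--\tilde d-1$. Then
\begin{equation}\label{quadrature}
\frac1{2\pi}\int_0^\pi F(\xi)\dd\xi=\sum_{0\leq l\leq N}F(\xi^{(l)})\,\Delta_l .
\end{equation}
\end{proposition}

\begin{proof}
The substitution $t=\theta(\xi)$ turns $F(\xi)\dd\xi$ into $h(t)\dd t$, where
$h:=(F/\theta')\circ\theta^{-1}$ is continuous and has period $2\pi L$. The
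trapezoidal sum
\begin{equation*}
S(t):=\sum_{0\leq l<L}h(t+2\pi l)
\end{equation*}
thus has period $2\pi$, and for $k\in\mathbb{Z}$
\begin{equation}\label{fourier}
\int_0^{2\pi}S(t)e^{ikt}\dd t=\int_0^{2\pi L}h(t)e^{ikt}\dd t
=\int_{-\pi}^{\pi}F(\xi)e^{ik\theta(\xi)}\dd\xi .
\end{equation}

We claim that this vanishes for $k\neq0$. The numerator of $F$ is $p(\cos\xi)$
for a polynomial $p$ of degree less than $L-\tilde d$. Since
$1-2a\cos\xi+a^2=(1-az)(z-a)/z$, Eq.~\eqref{phase:b} shows that
\begin{equation}\label{cancel}
F(\xi)e^{ik\theta(\xi)}=
\frac{z^{L-\tilde d}\,p\bigl(\frac12(z+z^{-1})\bigr)}
{\prod_{1\leq r\leq d}(1-a_rz)^2}\;B(z)^{k-1}
\prod_{1\leq r\leq\tilde d}\frac{z-\tilde a_r}{1-\tilde a_rz}.
\end{equation}
For $k\geq1$ the right-hand side is holomorphic on $|z|\leq1$ and vanishes at
$z=0$, so its mean over the unit circle is zero. The reflection
$\xi\mapsto-\xi$ gives the claim for $k\leq-1$.

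Hence $S$ is constant, and its value is given by Eq.~\eqref{fourier} with
$k=0$. In other words, for every real $t$,
\begin{equation}\label{circle}
\frac1{2\pi}\int_{-\pi}^{\pi}F(\xi)\dd\xi=S(t)=
\sum_{\substack{-\pi<\xi\leq\pi\\ \theta(\xi)\in t+2\pi\mathbb{Z}}}
\frac{F(\xi)}{\theta'(\xi)} .
\end{equation}

Now take $t=\pi(\epsilon_-+\tilde\epsilon_-)$ and divide by two. The points in
the sum other than $0$ and $\pi$ come in pairs $\pm\xi$, and $F$ and $\theta'$
are even. So $\frac1{2\pi}\int_0^\pi F(\xi)\dd\xi$ is the sum of $F/\theta'$
over the points in $[0,\pi]$, with any terms at $0$ and $\pi$ halved. These
points solve $\theta(\xi)=\pi(2l+\epsilon_-+\tilde\epsilon_-)$ for the integers
$l$ with
\begin{equation*}
-\tfrac12(\epsilon_-+\tilde\epsilon_-)\leq l\leq
N+\tfrac12(\epsilon_++\tilde\epsilon_+).
\end{equation*}
They are $\xi^{(0)},\ldots,\xi^{(N)}$, together with $0$ if
$\epsilon_-=\tilde\epsilon_-=1$ and $\pi$ if $\epsilon_+=\tilde\epsilon_+=1$.
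The factor $w_\epsilon$ vanishes at these extra points, and
Eq.~\eqref{quadrature} follows.
\end{proof}

Identities of the form \eqref{circle}, with nodes on a level set of a finite
Blaschke product, have a long history. They follow from Clark's theory
\cite{cla}, and they belong to the class of rational Szeg\H{o} quadratures
(cf.\ e.g.\ \cite{bul}). The closest elementary treatment known to us is that
of Danchenko and Semin \cite[Theorems~1 and~3]{dan-sem}, who also survey
earlier formulas of Rovba, Min and others; see \cite{chu-dan} for extensions.
Their proof uses partial fractions and residues for simple poles, a confluence
limit for repeated poles, and a separate lemma for the poles at $0$ and
$\infty$. The cancellation in Eq.~\eqref{cancel} handles all these situations
at once. Equation~\eqref{fourier} is the usual computation behind Poisson
summation and the aliasing formula for the trapezoidal rule \cite{tre-wei}. In
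function theory it appears as an elementary case of Aleksandrov's
disintegration formula for Clark measures (cf.\ \cite{cim-mat-ros}).

\section{Cubature for the unitary Jacobi densities}\label{sec3}
Given integers $n\geq1$ and $m\geq0$, we use the nodes and weights
\eqref{nodes} with
\begin{equation*}
N=m+n-1 .
\end{equation*}
To each $\lambda$ in
$\Lambda^{(m,n)}:=\{\lambda\in\mathbb{Z}^n\mid
m\geq\lambda_1\geq\cdots\geq\lambda_n\geq0\}$
we attach the indices $l_j=\lambda_j+n-j$ and put
\begin{equation}\label{n-nodes}
\boldsymbol{\xi}^{(m,n)}_\lambda:=\bigl(\xi^{(l_1)},\ldots,\xi^{(l_n)}\bigr),
\qquad
\Delta^{(m,n)}_\lambda:=\Delta_{l_1}\cdots\Delta_{l_n}.
\end{equation}

\begin{theorem}[Cubature Rule {\cite[Theorem~2]{die-ems:jacobi}}]
\label{cubature:thm}
Let $\epsilon_\pm,\tilde\epsilon_\pm\in\{0,1\}$, and let $a_1,\ldots,a_d$ and
$\tilde a_1,\ldots,\tilde a_{\tilde d}$ be lists in the open unit disc whose
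nonreal entries occur in conjugate pairs. Assume that Eq.~\eqref{L} holds for
$N=m+n-1$. Let
\begin{subequations}
\begin{equation}\label{R}
R(\boldsymbol{\xi})=\frac{f(\cos\xi_1,\ldots,\cos\xi_n)}
{\prod_{1\leq j\leq n}\prod_{1\leq r\leq d}(1-2a_r\cos\xi_j+a_r^2)},
\end{equation}
where $f$ is a symmetric polynomial whose degree in each variable is at most
\begin{equation}\label{D}
D:=2m+\tilde\epsilon_++\tilde\epsilon_--\tilde d-1 .
\end{equation}
Then
\begin{equation}\label{cubature}
\frac1{(2\pi)^n\,n!}\int_{[0,\pi]^n}R(\boldsymbol{\xi})
\rho_\epsilon(\boldsymbol{\xi})\dd\boldsymbol{\xi}
=\sum_{\lambda\in\Lambda^{(m,n)}}R\bigl(\boldsymbol{\xi}^{(m,n)}_\lambda\bigr)
\rho_\epsilon\bigl(\boldsymbol{\xi}^{(m,n)}_\lambda\bigr)\Delta^{(m,n)}_\lambda .
\end{equation}
\end{subequations}
\end{theorem}

\begin{proof}
In each variable, the polynomial $f(x_1,\ldots,x_n)\prod_{j<k}(x_j-x_k)^2$ has
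degree at most $D+2(n-1)=2N+\tilde\epsilon_++\tilde\epsilon_--\tilde d-1$. We
may therefore apply Proposition~\ref{quadrature:prp} to $R\rho_\epsilon$ in
one variable after another:
\begin{equation*}
\frac1{(2\pi)^n}\int_{[0,\pi]^n}R\rho_\epsilon\dd\boldsymbol{\xi}
=\sum_{0\leq l_1,\ldots,l_n\leq N}
(R\rho_\epsilon)\bigl(\xi^{(l_1)},\ldots,\xi^{(l_n)}\bigr)\,
\Delta_{l_1}\cdots\Delta_{l_n}.
\end{equation*}
The summand is symmetric in $l_1,\ldots,l_n$ and vanishes when two indices
coincide. So the sum is $n!$ times its part with $N\geq l_1>\cdots>l_n\geq0$.
These tuples are precisely $l_j=\lambda_j+n-j$ with
$\lambda\in\Lambda^{(m,n)}$.
\end{proof}

\begin{remark}
Theorem~\ref{cubature:thm} contains the full statement of
\cite[Theorem~2]{die-ems:jacobi}. In the notation
$d_\epsilon=\frac12(d-\epsilon_+-\epsilon_-)$ and
$\tilde d_{\tilde\epsilon}=\frac12(\tilde d-\tilde\epsilon_+-\tilde\epsilon_-)$
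of that paper,
\begin{equation*}
L-d-\tilde d=2\bigl(m+n-1-d_\epsilon-\tilde d_{\tilde\epsilon}\bigr).
\end{equation*}
Thus Eq.~\eqref{nodes} is the equation that defines the nodes $\xi_l^{(m+n)}$
there. Moreover, $\xi^{(l)}=0$ exactly when $l=0$ and
$\epsilon_-=\tilde\epsilon_-=0$, while $\xi^{(l)}=\pi$ exactly when $l=N$ and
$\epsilon_+=\tilde\epsilon_+=0$. Hence $\Delta_l$ is the Christoffel weight
$\Delta_l^{(m+n)}$, including its factors $\frac12$. Finally, the hypothesis
$m+n-1>\lceil d_\epsilon\rceil+\lceil\tilde d_{\tilde\epsilon}\rceil$ made
there gives $L\geq d+\tilde d+2$, which implies Eq.~\eqref{L}. The present
argument therefore covers a slightly larger range of $m$.
\end{remark}

\begin{remark}
The passage from one to $n$ variables is not new. Xu
\cite[Theorem~3.1]{xu} applies a product Gauss rule to $(x-y)^2$ times a
symmetric polynomial in two variables, and he notes that other starting
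quadratures work as well. Since only the degree of exactness enters, the same
lines also prove the general lifting formula
\cite[Proposition~1]{die-ems:jacobi}.
\end{remark}

\begin{remark}
Equation~\eqref{cancel} explains why the two lists of parameters enter the
nodes and weights in the same way, although only $\tilde d$ appears in the
degree $D$. Each parameter replaces one factor $z$ of $z^L$ by a Blaschke
factor. For $a_r$ the denominator of $F$ gives this power of $z$ back, and for
$\tilde a_r$ it does not. When $d=\tilde d=0$ one has $\theta(\xi)=L\xi$, and
Eq.~\eqref{circle} says that the $L$-point trapezoidal rule is exact for
cosine polynomials of degree less than $L$.
\end{remark}

\appendix

\section{The Poisson kernel with a complex parameter}\label{app}
For $|a|<1$, $\xi\in\mathbb{R}$ and $z=e^{i\xi}$, the even $2\pi$-periodic
function $u_a$ of Eq.~\eqref{u} has the following standard properties (cf.\
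e.g.\ \cite{die-ems:quadrature}):
\begin{equation}\label{kernel}
\operatorname{Re}u_a(\xi)>0,\qquad
\int_0^\pi u_a(s)\dd s=\pi,\qquad
\exp\Bigl(i\int_0^\xi u_a(s)\dd s\Bigr)=\frac{z-a}{1-az}.
\end{equation}
All three follow from the expansions
\begin{equation*}
u_a(\xi)=\frac1{1-az}+\frac1{1-a/z}-1=1+2\sum_{k\geq1}a^k\cos(k\xi).
\end{equation*}
The first holds because $\operatorname{Re}\frac1{1-v}>\frac12$ for $|v|<1$,
and the second follows by termwise integration. In the third, both sides equal
$1$ at $\xi=0$ and have logarithmic derivative $iu_a(\xi)$ with respect to
$\xi$.

\end{document}
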